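# The Price of a Non-Even Norm for Change-Point Testing in High-Dimensional Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**: In this article, we determine how far the detection boundary of the $L_q$-norm based change point tests of Zhang, Wang and Shao (2022) extends beyond even $q$. That boundary is $\gamma_{n,q}:=n^{q/2}\|\Delta\|_q^q/\|\Sigma\|_q^{q/2}\asymp1$, where $\Delta$ is the mean change and $\|\Sigma\|_q$ is the entrywise norm of the covariance matrix. We consider independent Gaussian data with an arbitrary unknown covariance matrix and one change point bounded away from both ends. For every real $q\ge1$, we show that the smallest uniformly detectable value of $\gamma_{n,q}$ has exact order
$$p^{(q-m)(m+2-q)/(4q)},\qquad m=2\lfloor q/2\rfloor,$$
provided that the dimension $p$ exceeds an explicit power of $n$, which depends on $q$. In this regime the boundary $\gamma_{n,q}\asymp1$ is attainable if and only if $q$ is an even integer, and an odd $q$ costs the factor $p^{1/(4q)}$. The optimal rate is achieved by combining the two neighboring even orders. For $2<q<4$, the boundary is unattainable as soon as $p/n\to\infty$. For $2<q<3$, we construct covariance matrices for which it is unattainable at every sample size, even when the matrix is known.

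## 1 Introduction

Tests for a high-dimensional mean are often built on an unbiased estimator of a power of some norm of the signal. Chen and Qin (2010) used the $L_2$ norm in the two-sample problem, and Wang et al. (2022) carried their approach over to change points. He et al. (2021) introduced U-statistics of higher order. Zhang, Wang and Shao (2022), henceforth ZWS, combined these ideas into a self-normalized change point test for each even $q$. See Zhang, Wang and Shao (2023) for general parameters, and Shu and Zhu (2026) for growing orders and strongly dependent components.

Under weak dependence among the components, Theorem 2.3 of ZWS shows that the power of their test is governed by
$$\gamma_{n,q}=\frac{n^{q/2}\|\Delta\|_q^q}{\|\Sigma\|_q^{q/2}},\qquad \|\Sigma\|_q^q=\sum_{j,l}|\Sigma_{jl}|^q.$$
The test is consistent if $\gamma_{n,q}\to\infty$ and has trivial power if $\gamma_{n,q}\to0$. The ratio makes sense for every real $q$ and every covariance matrix. ZWS confine themselves to even $q$ because, for odd $q$, their U-statistic estimates $\sum_j\Delta_j^q$ instead of $\|\Delta\|_q^q$. This is an obstacle for one particular statistic, and it leaves open whether another test reaches the same boundary.

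The existing minimax theory suggests that one should, at least for $q\ge2$. For white noise, $\gamma_{n,q}\asymp1$ is the minimax boundary for every real $q\ge2$, although not for $q<2$; see Ingster and Suslina (2003) and Kock and Preinerstorfer (2023). Chhor, Mukherjee and Sen (2022, Theorem 1) obtained the same boundary for every known diagonal $\Sigma$ and every real $q\geq 2$. For correlated noise, the minimax results closest to our problem concern $q=2$; see Liu, Gao and Samworth (2021), Blanchard and Fermanian (2021), and Kotekal and Gao (2021). The last of these raises the question of non-Euclidean separation under correlation in its Section 4.3.

Even and non-even norms are known to differ when the norm is to be estimated [Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011)], or when the null hypothesis is enlarged to a ball [Kania et al. (2025)]. We are not aware of such a distinction, for $q>2$, in testing an exact null hypothesis on the mean.

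We show that correlation among the components creates one. All our theorems concern independent Gaussian observations. Throughout, let
$$m=2\lfloor q/2\rfloor,\qquad \omega(q)=\frac{(q-m)(m+2-q)}{4q},$$
so that $\omega(q)=0$ exactly when $q$ is an even integer. We make three contributions.

First, we construct a test that detects $\gamma_{n,q}\ge Cp^{\omega(q)}$ for every unknown $\Sigma$ with positive diagonal, when the change point is bounded away from the ends.

Second, and this is our main result, we prove a matching lower bound for unknown $\Sigma$ when $p$ exceeds an explicit power of $n$. The condition is $p\ge n^{3/2}$ for $q=3$ and $p\ge n^{q^2}$ for odd $q\ge5$. The idea is to hide the first $m$ cumulants of the coordinates of $\Delta$ in the sampling fluctuation of many weak latent factors. The hard covariance matrices lie outside the decay condition under which ZWS state their power theorem. They can be made to satisfy the weaker trace condition in the supplement of ZWS, at an arbitrarily slowly growing cost.

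Third, for $2<q<3$ we give explicit covariance matrices for which a polynomial loss remains when $\Sigma$ is known and $n$ is arbitrary.

Section 2 introduces the test and analyzes its power. Section 3 presents the lower bounds, and Section 4 concludes. The proofs are collected in the supplement.

## 2 Test Statistic and Theoretical Properties

We observe
$$X_t=\mu+\Delta\mathbf 1(t>k_1)+Z_t\in\mathbb R^p,\qquad t=1,\dots,n,$$
where the $Z_t$ are i.i.d. $N(0,\Sigma)$ and $\sigma_j^2:=\Sigma_{jj}>0$ for all $j$. Fix a real number $q\ge1$ and $\alpha,\eta\in(0,1/2)$. The problem is to test
$$\mathcal H_0:\Delta=0\qquad\text{against}\qquad \mathcal H_1(\gamma):\ \gamma_{n,q}\ge\gamma,\quad \eta n\le k_1\le(1-\eta)n,$$
with $\mu$, $\Sigma$ and $k_1$ unknown. A test is a measurable function $\psi$ of the data with values in $[0,1]$. Let $\gamma^*_{n,p}(q)$ be the infimum of those $\gamma$ for which some test satisfies
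$$\sup_{\mathcal H_0}\mathbb E\psi+\sup_{\mathcal H_1(\gamma)}\mathbb E(1-\psi)\le\alpha.$$

Norms $\|\cdot\|_q$ of vectors, matrices and tensors are entrywise. We write $A^{\circ k}$ for the entrywise power of $A$ and $e_1$ for the first coordinate vector. Empty products and $0^0$ equal one.

### 2.1 A Statistic Based on Two Even Orders

By considering $|x|\le t$ and $|x|>t$ separately, we see that for every $t>0$,
$$|x|^q\le t^{q-m}x^m+t^{q-m-2}x^{m+2}.\tag{1}$$
Both terms on the right have unbiased estimators of the kind used by ZWS. We use a block version of these estimators, which allows calibration in finite samples.

Let $J=\lceil2/\alpha\rceil$, $L_0=m+2+2\{J(m+2)+5\}$ and $b=\lfloor\eta n/L_0\rfloor$. Divide the first $bL_0$ and the last $b(m+2)$ observations into blocks of length $b$. The *contrast* of two blocks is the difference of their sums divided by $\sqrt{2b}$. Contrast each of the last $m+2$ blocks with a different early block, and pair up the remaining early blocks. This gives the following mutually independent vectors:

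- $Y_1,\dots,Y_{m+2}\sim N(\theta,\Sigma)$, where $\theta=\sqrt{b/2}\,\Delta$;
- $Y_1^{(r)},\dots,Y_{m+2}^{(r)}\sim N(0,\Sigma)$ for $r=1,\dots,J$;
- five further $N(0,\Sigma)$ vectors.

Let $\hat\sigma_j^2$ be the mean square of the $j$th components of the last five vectors. Put $\tau_0=p^{-(q-m)/(4q)}$ and $t_j=\tau_0\hat\sigma_j$, and define
$$T=T_m+T_{m+2},\qquad T_k=\sum_{j=1}^pt_j^{q-k}\prod_{i=1}^kY_{i,j}.$$
Define $T^{(r)}$ in the same way from the $Y_i^{(r)}$, with the same $t_j$. The test is
$$\psi_q=\mathbf 1\Big(T>\max_{1\le r\le J}T^{(r)}\Big).$$

### 2.2 Power Analysis

**Theorem 2.1.** *There is a constant $C=C(q,\alpha,\eta)$ such that, for all $n\ge L_0/\eta$ and $p\ge1$,*
$$\sup_{\mathcal H_0}\mathbb E\psi_q\le\alpha/2,\qquad \sup_{\mathcal H_1(Cp^{\omega(q)})}\mathbb E(1-\psi_q)\le\alpha/2.$$

**Remark 2.1.** Neither the test nor the theorem restricts the dependence among the components. The exponent comes from balancing two variances. Relative to $\|\Sigma\|_q^q$, the variance of $T_m$ is inflated by many small covariances, and that of $T_{m+2}$ by a few large ones. The next section shows that, in high enough dimension, no test escapes this trade-off.

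## 3 Minimax Lower Bounds

In the two theorems of this section, $\mu=0$ and $k_1$ are known to the statistician. The bounds therefore apply to the two-sample problem as well. We write $\mathbb E_{\Delta,\Sigma}$ for expectation in this model.

### 3.1 Unknown Covariance Matrix

It is enough to use covariance matrices whose variances and $L_q$ norm are known up to constants. Let
$$\mathcal C_p(M)=\Big\{\Sigma\succeq I_p:\ \max_j\Sigma_{jj}\le M,\ \|\Sigma\|_q^q\le Mp\Big\}.$$
Define $H=\min\{p^{1-m/q},h\}$, where
$$h=\begin{cases}\infty,& q<2\ \text{ or }\ q\in2\mathbb N,\\ p/n,&2<q<4,\\ \big(p^2/n^{m(m+1)}\big)^{1/(m+2)},& q>4,\ q\notin2\mathbb N.\end{cases}$$

**Theorem 3.1.** *There are positive constants $c,M,p_0$, depending only on $(q,\alpha)$, with the following property. Suppose that $p\ge p_0$, $h\ge1$ and $1\le k_1<n$. Then every test $\psi$ satisfies*
$$\sup_{\Sigma\in\mathcal C_p(M)}\mathbb E_{0,\Sigma}\psi\ +\sup_{\substack{\Sigma\in\mathcal C_p(M),\ \Delta:\\ \gamma_{n,q}\ge cH^{(m+2-q)/4}}}\mathbb E_{\Delta,\Sigma}(1-\psi)\ \ge\ 1-\alpha.$$

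If $H=p^{1-m/q}$, then $H^{(m+2-q)/4}=p^{\omega(q)}$. This happens exactly when $p\ge n^{\kappa(q)}$, where in the three cases above, respectively,
$$\kappa(q)=0,\qquad \kappa(q)=\frac q2,\qquad \kappa(q)=\frac{q(m+1)}{m+2-q}.$$
Theorems 2.1 and 3.1 thus give the following result.

**Corollary 3.1.** *Let $q\ge1$, $n\ge L_0/\eta$ and $p\ge p_0$.*

1. *If $p\ge n^{\kappa(q)}$, then $\gamma^*_{n,p}(q)\asymp p^{\omega(q)}$, with constants depending only on $(q,\alpha,\eta)$. In this regime, $\gamma^*_{n,p}(q)$ stays bounded as $p\to\infty$ if and only if $q$ is an even integer.*
2. *If $2<q<4$ and $p/n\to\infty$, then $\gamma^*_{n,p}(q)\to\infty$.*
3. *If $q>4$ is not an even integer and $p/n^{m(m+1)/2}\to\infty$, then $\gamma^*_{n,p}(q)\to\infty$.*

| $q$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Order of $\gamma^*_{n,p}(q)$ | $p^{1/4}$ | $1$ | $p^{1/12}$ | $1$ | $p^{1/20}$ | $1$ |
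| Required relation of $p$ to $n$ | none | none | $p\ge n^{3/2}$ | none | $p\ge n^{25}$ | none |

*Table 1: Critical signal strength under an unknown covariance matrix*

For $q<2$ and for even $q$, the lower bound is the classical one for white noise [Ingster and Suslina (2003)], and we include it for completeness. The new cases are all non-even $q>2$.

**Remark 3.1 (Discussion of Assumptions).** Assumption 2.1 of ZWS bounds the variances from below and requires $|\Sigma_{jl}|\le C(1\vee|j-l|)^{-r}$ with $r>2$. It forces $\|\Sigma\|_k^k\asymp p$ for all $k\ge1$. For $q\ge2$, inequality (1) with $t=1$ then gives $\gamma_{n,q}\le C(\gamma_{n,m}+\gamma_{n,m+2})$. Their adaptive test with orders $\{m,m+2\}$ therefore suffers no loss under that assumption.

Their supplement isolates the weaker Assumption 6.1, which for Gaussian data reads
$$\operatorname{tr}\{(\Sigma^{\circ k/2})^4\}=o(\|\Sigma\|_k^{2k})\quad\text{for every even }k.\tag{2}$$
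This condition does not remove the loss. Let $\Sigma_0=I_p+p^{-1/q}\mathbf 1\mathbf 1^T$. Append to the data $L$ independent blocks of $p$ components, each with covariance $\Sigma_0$ and no change. These blocks carry no information, and the new covariance matrix is $\tilde\Sigma=\operatorname{diag}(\Sigma,\Sigma_0,\dots,\Sigma_0)$.

Put $s_k=p+p^{2-k/q}$, so that $s_k\le\|\Sigma_0\|_k^k\le2^ks_k$. For $\Sigma\in\mathcal C_p(M)$ we have $\|\Sigma\|_k^k\le C_ks_k$, by Hölder's inequality if $k<q$ and by $|\Sigma_{jl}|\le M$ if $k\ge q$. Applying $\operatorname{tr}(A^4)\le\|A\|_2^4$ to each block gives
$$\operatorname{tr}\{(\tilde\Sigma^{\circ k/2})^4\}\le C_kL^{-1}\|\tilde\Sigma\|_k^{2k}.$$
Hence (2) holds whenever $L\to\infty$, however slowly. The dimension grows by the factor $L+1$, and $\gamma_{n,q}$ shrinks only by a factor of order $\sqrt L$.

**Remark 3.2 (The construction).** For $2<q<4$, only the empirical variance of the coordinates of $\Delta$ has to be concealed, and we absorb it into the fluctuation of a Wishart matrix. Concealing a signal in an unknown noise level is a familiar device; see Carpentier and Verzelen (2019).

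For $q>4$, the cumulants of orders $2,4,\dots,m$ must all be concealed. This has to be done without disturbing the mixed cumulants across the $n$ time points, which the statistician can also estimate. We use sparse factor loadings and move the latent factors along a polynomial vector field. Gaussian integration by parts bounds the cost of the move. The field is built by successive corrections on independent batches of factors, an idea borrowed from the golfing scheme of Gross (2011).

### 3.2 Known Covariance Matrix

Theorem 3.1 exploits the fact that $\Sigma$ cannot be learned from $n$ observations. For $2<q<3$, there is a further obstruction that does not depend on this.

**Theorem 3.2.** *Let $2<q<3$. There are a constant $c_q>0$ and a $4\times4$ covariance matrix $\Sigma_*$ of rank two such that the following holds for some $c=c(\alpha)>0$ and all $r\ge r_0(\alpha)$. If $p=4^r$ and $\Sigma=\Sigma_*^{\otimes r}$, then for all $1\le k_1<n$ and every test $\psi$,*
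$$\mathbb E_{0,\Sigma}\psi+\sup_{\Delta:\ \gamma_{n,q}\ge cp^{c_q}}\mathbb E_{\Delta,\Sigma}(1-\psi)\ge1-\alpha.$$

Thus the rate of Chhor, Mukherjee and Sen (2022), written in terms of $\|\Sigma\|_q$, does not extend from diagonal to general known covariance matrices. Our exponent $c_q$ is small, and we do not claim that it is optimal.

The example starts from the fact that $\mathbb E|\zeta+\zeta'|^q\ge2\mathbb E|\zeta|^q$ can fail for centered i.i.d. variables when $2<q<3$; see Cox and Kemperman (1983). Tensor powers amplify this defect, much as products do in the Hardy–Littlewood majorant problem [Green and Ruzsa (2004)].

## 4 Conclusion

We have found the minimax value of $\gamma_{n,q}$, up to constants and for every real $q\ge1$, for Gaussian data with an unknown covariance matrix, an interior change point and $p\ge n^{\kappa(q)}$. In this regime the restriction to even $q$ in ZWS reflects a limit on all tests. Nothing is lost in the worst-case rate by using even orders only, since a weighted sum of two of them is optimal for each $q$.

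Two questions remain open. We do not know the exact rate when $p<n^{\kappa(q)}$, and we do not claim that $\kappa(q)$ is the smallest possible exponent. We also do not know whether the boundary $\gamma_{n,q}\asymp1$ is attainable for every known $\Sigma$ when $q\ge3$ is not even.

---

# Supplement

## 5 Technical Appendix

Unless stated otherwise, $C$ denotes a constant that depends only on $q$ and may change from line to line. We write $\mathrm{TV}(P,Q)=\sup_{0\le\psi\le1}|\mathbb E_P\psi-\mathbb E_Q\psi|$. Recall that $\mathrm{TV}^2\le\chi^2$ and that $1+\chi^2$ is multiplicative over product measures.

We use three standard facts. The first is from Rosenthal (1970), and the other two can be found in Janson (1997).

**(F1)** For independent centered variables $U_i$ and $r\ge2$,
$$\mathbb E\Big|\sum_iU_i\Big|^r\le C_r\Big\{\Big(\sum_i\mathbb EU_i^2\Big)^{r/2}+\sum_i\mathbb E|U_i|^r\Big\}.$$

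**(F2)** In $L^2(N(0,I_n))$, the likelihood ratio $\mathcal L_y(x)=\exp(y^Tx-\|y\|_2^2/2)$ has the Hermite expansion
$$\mathcal L_y=\sum_{k\ge0}\mathcal I_k(y^{\otimes k})/k!.$$
Here $\mathcal I_k$ is a linear map on tensors of order $k$ that depends only on their symmetrization. The ranges for different $k$ are orthogonal, and $\mathbb E\,\mathcal I_k(R)^2\le k!\|R\|_2^2$, with equality for symmetric $R$.

**(F3)** If $f$ is a polynomial of degree at most $k$ and $g\sim N(0,I_n)$, then $\mathbb Ef(g)^4\le9^k\{\mathbb Ef(g)^2\}^2$.

### Proof of Theorem 2.1

Under $\mathcal H_0$, the statistics $T,T^{(1)},\dots,T^{(J)}$ are exchangeable. The size is therefore at most $1/(J+1)\le\alpha/2$.

For the power, condition on $t_1,\dots,t_p$. For $k\in\{m,m+2\}$, put
$$a_k=\sum_jt_j^{q-k}\theta_j^k,\qquad v_k^2=\sum_{j,l}(t_jt_l)^{q-k}\Sigma_{jl}^k.$$
Let $a=a_m+a_{m+2}$ and $v=v_m+v_{m+2}$. The conditional mean of $T$ is $a$, and $a\ge\|\theta\|_q^q$ by (1). The conditional second moment of $T^{(r)}$ is at most $v^2$.

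If $k=0$, then $T_k$ is conditionally constant. If $k\ge2$, Minkowski's inequality gives
$$\operatorname{var}(T_k)=\sum_{j,l}(t_jt_l)^{q-k}(\theta_j\theta_l+\Sigma_{jl})^k-a_k^2\le\big(a_k^{2/k}+v_k^{2/k}\big)^k-a_k^2.$$
By the binomial theorem, this is at most $2^ka^2(v/a)^{2/(m+2)}$ when $v\le a$.

The test can accept only if $T\le a/2$ or some $T^{(r)}\ge a/2$. On the event $v\le\|\theta\|_q^q$, Chebyshev's inequality therefore bounds the conditional probability of acceptance by
$$C\big(v/\|\theta\|_q^q\big)^{2/(m+2)}+4J\big(v/\|\theta\|_q^q\big)^2.\tag{3}$$

It remains to bound $\mathbb Ev^2$. The variable $5\hat\sigma_j^2/\sigma_j^2$ is $\chi_5^2$, which has finite moments of every order greater than $-5/2$. By the Cauchy–Schwarz inequality, $\mathbb E(\hat\sigma_j\hat\sigma_l)^s\le C(\sigma_j\sigma_l)^s$ for $|s|\le2$. Since $|\Sigma_{jl}|\le\sigma_j\sigma_l$,
$$\mathbb Ev_{m+2}^2\le C\tau_0^{-2(m+2-q)}\sum_{j,l}(\sigma_j\sigma_l)^{q-m-2}\Sigma_{jl}^{m+2}\le C\tau_0^{-2(m+2-q)}\|\Sigma\|_q^q.$$
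Next, $(\sum_j\sigma_j^q)^2\le p\sum_j\sigma_j^{2q}\le p\|\Sigma\|_q^q$. Hence, by Hölder's inequality,
$$\mathbb Ev_m^2\le C\tau_0^{2(q-m)}\Big(\sum_j\sigma_j^q\Big)^{2(q-m)/q}\|\Sigma\|_q^m\le C\tau_0^{2(q-m)}p^{(q-m)/q}\|\Sigma\|_q^q.$$
As $p^{(q-m)/q}=\tau_0^{-4}$ and $\tau_0^{-(m+2-q)}=p^{\omega(q)}$, we obtain $\mathbb Ev^2\le Cp^{2\omega(q)}\|\Sigma\|_q^q$.

Finally, $b\ge\eta n/(2L_0)$, so
$$\mathbb E\big(v/\|\theta\|_q^q\big)^2\le C(q,\alpha,\eta)\,p^{2\omega(q)}/\gamma_{n,q}^2.$$
Markov's inequality and (3) show that the type II error is at most $\alpha/2$ once $\gamma_{n,q}/p^{\omega(q)}$ exceeds a constant depending on $(q,\alpha,\eta)$. ∎

### The priors for Theorem 3.1

Arrange the data in an $n\times p$ matrix $X$, and now write $\theta=\sqrt{n-k_1}\,\Delta$. The $j$th column of $X$ is $\theta_je+Z_{\cdot j}$ for a known unit vector $e\in\mathbb R^n$. The law of $Z$ is invariant under left multiplication by an orthogonal matrix, so we may take $e=e_1$. Note that $\gamma_{n,q}\ge\|\theta\|_q^q/\|\Sigma\|_q^{q/2}$.

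Put
$$\tau=H^{-1/4},\qquad \epsilon=p^{-1/2}\tau^{-(m+2)}.\tag{4}$$
Since $1\le H\le p^{1-m/q}\le p^{2/(m+2)}$, we have $\tau\le1$ and $p^{-1/2}\le\epsilon\le1$.

**Proposition 5.1.** *Suppose that $h\ge1$ and $p$ exceeds a constant depending on $q$. For each $\lambda\in(0,1/2]$, there are a random matrix $\Sigma\succeq I_p$ and an independent random vector $\theta$ with i.i.d. coordinates such that:*

1. *$\mathbb E\|\Sigma\|_q^q\le Cp$ and $\mathbb P(\max_j\Sigma_{jj}>C)\le C/p$;*
2. *$\mathbb P(|\theta_j|\ge\tau)\ge\lambda\epsilon/3$;*
3. *$\mathrm{TV}(Q_0,Q_\lambda)\le C\lambda$, where $Q_\lambda$ is the marginal law of $X$, and $Q_0$ is its marginal law when $\theta$ is replaced by $0$.*

### Proof of Theorem 3.1

Choose $\lambda$ so that the bound in part 3 is at most $\alpha/4$. By part 1 and Markov's inequality, we can choose $M$ and $p_0$ so that $\mathbb P(\Sigma\notin\mathcal C_p(M))\le\alpha/4$.

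Since $p\epsilon\ge\sqrt p$, part 2 and Chebyshev's inequality show, after enlarging $p_0$, that $\|\theta\|_q^q\ge\lambda p\epsilon\tau^q/6$ with probability at least $1-\alpha/4$. When this holds and $\Sigma\in\mathcal C_p(M)$, (4) gives
$$\gamma_{n,q}\ge\frac{\lambda p\epsilon\tau^q}{6\sqrt{Mp}}=\frac{\lambda}{6\sqrt M}H^{(m+2-q)/4}.$$
Take $c=\lambda/(6\sqrt M)$. The sum of the two suprema in the theorem is then at least
$$\Big(\mathbb E_{Q_0}\psi-\frac\alpha4\Big)+\Big(\mathbb E_{Q_\lambda}(1-\psi)-\frac\alpha2\Big)\ge1-\alpha.\qquad∎$$

### Proof of Proposition 5.1 for $q<4$ and for even $q$

Let $\theta_j$ equal each of $\pm\tau$ with probability $\lambda\epsilon/2$, and equal $0$ otherwise. Then part 2 holds.

*Case 1: $q<2$ or $q\in2\mathbb N$.* Take $\Sigma=I_p$. Here $m=0$ or $\tau=1$, so $\epsilon\tau^2=p^{-1/2}$. Part 3 follows from
$$1+\chi^2(Q_\lambda\|Q_0)=\{1+\lambda^2\epsilon^2(\cosh\tau^2-1)\}^p\le e^{\lambda^2}.$$

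*Case 2: $2<q<4$.* Let $d=\lceil2p/H\rceil$. Then $d\ge2\max(n,p^{2/q})$ and $\epsilon\tau^2=\sqrt{H/p}\le\sqrt{3/d}$. Take $\Sigma=I_p+AA^T/d$, where $A$ is a $p\times d$ matrix of independent standard normal variables.

By (F1), $\mathbb E|\Sigma_{jl}|^q\le Cd^{-q/2}\le C/p$ for $j\ne l$, and $\mathbb E|\Sigma_{jj}-2|^{2q}\le Cd^{-q}\le C/p^2$. This proves part 1.

Write the columns of $X$ as
$$X_{\cdot j}=\theta_je_1+\xi_j+d^{-1/2}GA_{j\cdot}^T,$$
where the $\xi_j\in\mathbb R^n$ and $G\in\mathbb R^{n\times d}$ have independent standard normal entries. We pass from $Q_\lambda$ to $Q_0$ in two steps.

First replace $\theta_j$ by $\zeta_j\sim N(0,v)$, where $v=\lambda\epsilon\tau^2\le1/2$. Let $f$ and $f_0$ be the densities of $\theta_j+\xi_{j,1}$ and $\zeta_j+\xi_{j,1}$, and let $\phi$ be the standard normal density. We have $f_0\ge\phi/\sqrt2$ and $(\mathbb E\zeta_j^k)^2\le k!\,v^k$, and the first three moments of $\theta_j$ and $\zeta_j$ agree. By (F2) in dimension one,
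$$\int\frac{(f-f_0)^2}{f_0}\le\sqrt2\sum_{k\ge4}\frac{(\mathbb E\theta_j^k-\mathbb E\zeta_j^k)^2}{k!}\le C(\lambda^2\epsilon^2\tau^8+v^4)\le\frac{C\lambda^2}p.$$
Making the replacement in all $p$ columns therefore changes the law of $X$ by at most $C\lambda$ in total variation.

Now put $W=GG^T/d$. Given $W$, the columns are i.i.d. $N(0,I_n+W+ve_1e_1^T)$ after the replacement, and i.i.d. $N(0,I_n+W)$ under $Q_0$. It suffices to compare the laws of $W+ve_1e_1^T$ and $W$.

The Schur complement $d(W_{11}-W_{12}W_{22}^{-1}W_{21})$ is $\chi^2_{d-n+1}$ and is independent of $(W_{12},W_{22})$ [Muirhead (1982), Theorem 3.2.10]. Adding $ve_1e_1^T$ shifts it by $dv$ and leaves $(W_{12},W_{22})$ unchanged. Since $d\ge2n$, this chi-square density is unimodal with maximum at most $Cd^{-1/2}$. The shift therefore costs at most $Cv\sqrt d\le C\lambda$ in total variation. This proves part 3. ∎

### The construction for non-even $q>4$

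Here $m\ge4$. Put
$$\beta=(H/p)^{1/(2m)},\qquad N=\lceil\beta^{-4}\rceil,\qquad \delta=N^{-1/2},\qquad K=\lceil q(m+1)/4\rceil.$$
From (4), $H\le p^{1-m/q}$ and $H\le h$, we get
$$\epsilon=(\beta/\tau)^m,\qquad \beta^{2q}\le1/p,\qquad (\beta/\tau)^4=p\beta^{2m+4}\le n^{-(m+1)}.\tag{5}$$
As $\tau\le1$, the last relation gives $n\le\beta^{-4/(m+1)}$. For $p$ larger than a constant depending on $q$, it follows that
$$2\mathrm en\beta^2\le1/2,\qquad n^{m-1}/N\le\beta^{8/(m+1)}.\tag{6}$$

Let $\mathrm{Sk}(s)$ be the law of the difference of two independent Poisson variables with mean $s/2$. Let $B$ be a $p\times KN$ matrix with i.i.d. $\mathrm{Sk}(\delta)$ entries, and set
$$\Sigma=I_p+\beta^2BB^T,\qquad \theta_j/\tau\sim\mathrm{Sk}(\lambda\epsilon).$$
The columns of $X$ can be written as
$$X_{\cdot j}=\xi_j+\beta\sum_{l=1}^{KN}B_{jl}g_l+\theta_je_1,\tag{7}$$
where the $\xi_j$ and $g_l$ are independent $N(0,I_n)$ vectors. Write $G=(g_1,\dots,g_{KN})$ for the latent factors, and $\partial_l$ for differentiation with respect to the first coordinate $g_{l,1}$ of $g_l$.

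The first lemma compares an increase of $\lambda$ with a motion of each factor $g_l$ at velocity $V_le_1$.

**Lemma 5.1.** *Let $V_1,\dots,V_{KN}$ be polynomials in $G$. Define*
$$\mathcal D=\sum_l(g_{l,1}V_l-\partial_lV_l),\qquad R_k=\epsilon\tau^ke_1^{\otimes(k-1)}-k\beta^k\delta\sum_lV_l\,g_l^{\otimes(k-1)}.$$
*Then*
$$\mathrm{TV}(Q_0,Q_\lambda)\le\lambda\bigg\{(\mathbb E\mathcal D^2)^{1/2}+\Big(p\sum_{k=2,4,\dots}\frac{\mathbb E\|R_k\|_2^2}{k!}\Big)^{1/2}\bigg\}.$$

*Proof.* Fix a test $\psi$ and let $u(\lambda,G)=\mathbb E[\psi(X)\mid G]$. Integrating out the $\xi_j$ in (7) replaces $\psi$ by a smooth function with bounded derivatives. Since $\mathbb E|B_{jl}|<\infty$, the function $u$ has bounded continuous first derivatives in $G$. Gaussian integration by parts gives $\mathbb E\sum_lV_l\partial_lu=\mathbb E[u\mathcal D]$.

For $U\sim\mathrm{Sk}(s)$ and bounded $F$, the usual Poisson identities give
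$$\frac d{ds}\mathbb EF(U)=\tfrac12\mathbb E[F(U+1)+F(U-1)-2F(U)],$$
$$\mathbb E[UF(U)]=\tfrac s2\mathbb E[F(U+1)-F(U-1)].$$
Also, adding a vector $y$ to the $j$th column of $X$ has the same effect on expectations as inserting the factor $\mathcal L_y(\xi_j)$.

Let $\bar{\mathcal L}_y=(\mathcal L_y+\mathcal L_{-y})/2$. The first identity, applied to each $\theta_j/\tau$, shows that $\partial_\lambda u$ is bounded and that
$$\partial_\lambda u=\mathbb E\Big[\psi(X)\sum_j\epsilon\{\bar{\mathcal L}_{\tau e_1}(\xi_j)-1\}\,\Big|\,G\Big].$$
Differentiating (7) in $g_{l,1}$ produces the factor $\beta B_{jl}$ in column $j$. The second identity, applied to $B_{jl}$, converts this factor into shifts of that column by $\pm\beta g_l$. Hence
$$\partial_lu=\mathbb E\Big[\psi(X)\sum_j\delta\,\partial_l\bar{\mathcal L}_{\beta g_l}(\xi_j)\,\Big|\,G\Big].$$
Combining these formulas,
$$\frac d{d\lambda}\mathbb E_{Q_\lambda}\psi=\mathbb E[u\mathcal D]+\mathbb E\Big[\psi(X)\sum_jS_G(\xi_j)\Big],\tag{8}$$
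where, by (F2),
$$S_G=\epsilon(\bar{\mathcal L}_{\tau e_1}-1)-\delta\sum_lV_l\,\partial_l\bar{\mathcal L}_{\beta g_l}=\sum_{k=2,4,\dots}\frac{\mathcal I_k(e_1\otimes R_k)}{k!}.$$
Termwise differentiation is valid because the differentiated series converges in $L^2$ locally uniformly in $g_l$.

Given $G$, the variables $S_G(\xi_j)$ are i.i.d. and centered, with variance at most $\sum_k\|R_k\|_2^2/k!$. Apply the Cauchy–Schwarz inequality to both terms of (8), and integrate in $\lambda$. ∎

The second lemma supplies a suitable velocity.

**Lemma 5.2.** *Under (5) and (6), there are polynomials $V_l$ such that*
$$\mathbb E\mathcal D^2\le C,\qquad \sum_{k=2,4,\dots}\mathbb E\|R_k\|_2^2/k!\le C/p.$$

*Proof.* Let $g\sim N(0,I_n)$ be independent of $G$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^n$ of degree at most $m-1$, with inner product $\langle f,f'\rangle=\mathbb Ef(g)f'(g)$ and norm $\|\cdot\|$. Its dimension $D$ is at most $Cn^{m-1}$. The normalized Hermite polynomials $P_\nu$, indexed by multi-indices with $|\nu|\le m-1$, form an orthonormal basis. Put $\mathcal K_x=\sum_\nu P_\nu(x)P_\nu$. For $f\in\mathcal P$,
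$$\langle\mathcal K_x,f\rangle=f(x),\qquad \mathbb E[f(g)\mathcal K_g]=f.$$

*Step 1: the target.* Let $[x_1^{k-1}]f$ be the coefficient of the monomial $x_1^{k-1}$ in $f$. Define $f_1\in\mathcal P$ by requiring, for all $f\in\mathcal P$,
$$\langle f_1,f\rangle=\sum_{k=2,4,\dots,m}c_k\,[x_1^{k-1}]f,\qquad c_k=\frac{\epsilon\tau^k}{k\beta^k}=\frac{(\beta/\tau)^{m-k}}k.$$
The coefficient $[x_1^{k-1}]P_\nu$ is bounded by $C$. It vanishes unless $\nu_1\ge k-1$ and $\nu_2,\dots,\nu_n$ are all even. In that case at most $(m-k)/2$ of $\nu_2,\dots,\nu_n$ are nonzero, so there are at most $Cn^{(m-k)/2}$ such $\nu$. By Parseval's identity and (5),
$$\|f_1\|\le C\sum_{k=2,4,\dots,m}\{n(\beta/\tau)^4\}^{(m-k)/4}\le C.$$

*Step 2: successive corrections.* Split $\{1,\dots,KN\}$ into consecutive batches $\mathcal B_1,\dots,\mathcal B_K$ of size $N$. For $i=1,\dots,K$, define
$$V_l=\delta f_i(g_l)\quad(l\in\mathcal B_i),\qquad f_{i+1}=f_i-\frac1N\sum_{l\in\mathcal B_i}f_i(g_l)\mathcal K_{g_l}.$$
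Each $V_l$ is a polynomial in $G$, and $f_i$ depends only on the batches before $\mathcal B_i$. Given those batches, $f_{i+1}$ is an average of $N$ i.i.d. centered elements of $\mathcal P$. By the Cauchy–Schwarz inequality, (F3) and (6),
$$\mathbb E\|f_{i+1}\|^2\le\frac1N\sum_\nu\mathbb E[f_i(g)^2P_\nu(g)^2]\le\frac{9^{m-1}D}N\,\mathbb E\|f_i\|^2\le C\beta^{8/(m+1)}\,\mathbb E\|f_i\|^2.$$
The choice of $K$ and (5) now give
$$\max_{i\le K}\mathbb E\|f_i\|^2\le C,\qquad \mathbb E\|f_{K+1}\|^2\le C\beta^{2q}\le C/p.\tag{9}$$
Since $\delta^2=1/N$, the recursion telescopes to
$$\delta\sum_lV_lf(g_l)=\langle f_1-f_{K+1},f\rangle,\qquad f\in\mathcal P.\tag{10}$$

*Step 3: the term $\mathcal D$.* Let $f^+=x_1f-\partial f/\partial x_1$. Then $P_\nu^+=\sqrt{\nu_1+1}\,P_{\nu+e_1}$. For $f\in\mathcal P$, the variable $f^+(g)$ is therefore centered, with variance at most $m\|f\|^2$. Hence $\mathcal D=\delta\sum_i\sum_{l\in\mathcal B_i}f_i^+(g_l)$ is a sum of martingale differences, and
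$$\mathbb E\mathcal D^2\le m\sum_{i\le K}\mathbb E\|f_i\|^2\le C.$$

*Step 4: orders $k\le m$.* Apply (10) to the monomial $x_{i_1}\cdots x_{i_{k-1}}$. By the definition of $c_k$, the corresponding entry of $R_k$ equals $k\beta^k\langle f_{K+1},x_{i_1}\cdots x_{i_{k-1}}\rangle$. There are $n^{k-1}$ entries, and each monomial has norm at most $C$. By (6) and (9),
$$\mathbb E\|R_k\|_2^2\le C\beta^{2k}n^{k-1}\,\mathbb E\|f_{K+1}\|^2\le C/p.$$

*Step 5: orders $k\ge m+2$.* Put $s=k-1$. By the inequality of arithmetic and geometric means,
$$\mathbb E\|g\|_2^{4s}=\prod_{i=0}^{2s-1}(n+2i)\le n^{2s}\prod_{i=0}^{2s-1}(1+2i)\le(2sn)^{2s}.$$
Minkowski's inequality, the Cauchy–Schwarz inequality, (F3) and (9) give
$$\Big(\mathbb E\Big\|\delta\sum_lV_lg_l^{\otimes s}\Big\|_2^2\Big)^{1/2}\le\sum_{i\le K}\Big(\mathbb E\big[f_i(g)^2\|g\|_2^{2s}\big]\Big)^{1/2}\le C(2sn)^{s/2},$$
with $C$ independent of $s$. Since $s^s\le\mathrm e^ss!$,
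$$\frac{\mathbb E\|R_k\|_2^2}{k!}\le\frac{2\epsilon^2\tau^{2k}}{k!}+Ck\beta^2(2\mathrm en\beta^2)^{k-1}.$$
By $\tau\le1$ and (6), the sum over $k\ge m+2$ is at most
$$C\epsilon^2\tau^{2m+4}+C\beta^{2m+4}n^{m+1}.$$
This is at most $C/p$ by (4) and (5). ∎

### Proof of Proposition 5.1 for non-even $q>4$

Part 3 follows from Lemmas 5.1 and 5.2. Part 2 holds because an $\mathrm{Sk}(s)$ variable with $s\le1$ is nonzero with probability at least $se^{-s}\ge s/3$.

For part 1, note that $\mathbb EB_{jl}=0$, $\mathbb EB_{jl}^2=\delta$ and $\mathbb E|B_{jl}|^r\le C_r\delta$ for every $r\ge1$. For $j\ne j'$, (F1) and (5) give
$$\mathbb E|\Sigma_{jj'}|^q\le C\beta^{2q}\{(KN\delta^2)^{q/2}+KN\delta^2\}\le C/p.$$
On the diagonal, $\mathbb E\Sigma_{jj}=1+K\beta^2\sqrt N\le1+2K$, and
$$\mathbb E|\Sigma_{jj}-\mathbb E\Sigma_{jj}|^{4q}\le C\beta^{8q}\{(KN\delta)^{2q}+KN\delta\}\le C\beta^{4q}\le C/p^2.$$
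Summing over the entries gives $\mathbb E\|\Sigma\|_q^q\le Cp$. Markov's inequality and a union bound give the claim about $\max_j\Sigma_{jj}$. ∎

### Proof of Theorem 3.2

Let $\zeta$ equal $1-s$ with probability $s$ and $-s$ with probability $1-s$, and let $\zeta'$ be an independent copy. Then $\mathbb E\zeta=0$. As $s\downarrow0$,
$$\mathbb E|\zeta+\zeta'|^q=2s+(2^q-2-4q)s^2+O(s^q),\qquad 2\mathbb E|\zeta|^q=2s-2qs^2+O(s^q).$$
By convexity, $2^q<2+2q$ on $(2,3)$. We may therefore fix $s$ such that
$$\mathbb E|\zeta+\zeta'|^q<2\mathbb E|\zeta|^q.\tag{11}$$

For $t>0$, let $A_*$ be the $4\times2$ matrix with rows $\pi_z^{1/q}(1,tz)$ and $\pi_z^{1/q}(tz,1)$. Here $z$ runs over the two values of $\zeta$ and $\pi_z=\mathbb P(\zeta=z)$. Put $\Sigma_*=A_*A_*^T$.

The $q$th power of the $L_q$ norm of either column of $A_*$ is $w=1+t^q\mathbb E|\zeta|^q$. Since $\mathbb E\zeta\zeta'=0$, as $t\downarrow0$,
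$$v:=\|\Sigma_*\|_q^q=2\mathbb E|1+t^2\zeta\zeta'|^q+2t^q\mathbb E|\zeta+\zeta'|^q=2+2t^q\mathbb E|\zeta+\zeta'|^q+O(t^4).$$
On the other hand, $2w^2\ge2+4t^q\mathbb E|\zeta|^q$. By (11) and $q<4$, we can fix $t$ such that $2w^2>v$. Define
$$c_q=\frac{\log(2w^2/v)}{4\log2}>0.$$

Let $A=A_*^{\otimes r}$, which has $p=4^r$ rows and $d=2^r$ columns. Then $\Sigma=AA^T$ and $\|\Sigma\|_q^q=v^r$, and $\sum_j|A_{ji}|^q=w^r$ for every $i$.

Let $\lambda\in(0,1)$ and $\ell=\lfloor\lambda\sqrt d\rfloor$, and let $S\subset\{1,\dots,d\}$ have $\ell$ elements. If $u$ has independent random signs on $S$ and is zero elsewhere, then $q\ge2$ gives
$$\mathbb E\|Au\|_q^q\ge\sum_j\Big(\sum_{i\in S}A_{ji}^2\Big)^{q/2}\ge\ell w^r.$$
For each $S$, fix one such sign vector $u_S$ with $\|Au_S\|_q^q\ge\ell w^r$, and let $\Delta=Au_S/\sqrt{n-k_1}$. If $\lambda\sqrt d\ge1$, each of these alternatives satisfies
$$\gamma_{n,q}\ge\frac{\ell w^r}{v^{r/2}}\ge\frac\lambda2\Big(\frac{2w^2}v\Big)^{r/2}=\frac\lambda2\,p^{c_q}.$$

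The data are the image under $A$ of a $d$-dimensional sample with identity covariance and mean change $u_S/\sqrt{n-k_1}$. Draw $S$ uniformly, and let $S'$ be an independent copy. For the $d$-dimensional sample, the chi-square divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbb E\exp(u_S^Tu_{S'})\le\mathbb E\,\mathrm e^{|S\cap S'|}=\sum_{U\subset\{1,\dots,d\}}(\mathrm e-1)^{|U|}\,\mathbb P(U\subset S)^2.$$
Since $\mathbb P(U\subset S)\le(\ell/d)^{|U|}$, the right side is at most
$$\{1+(\mathrm e-1)\ell^2/d^2\}^d\le\exp\{(\mathrm e-1)\lambda^2\}.$$
Choose $\lambda=\lambda(\alpha)$ so that $\chi^2\le\alpha^2$. Applying $A$ cannot increase total variation, so the theorem follows with $c=\lambda/2$. ∎
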